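# Convergent Incremental Optimization Transfer in Arbitrary Order: Application to Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for incremental optimization transfer on nonconcave problems limit how long a subset of the data may be neglected. The theorem of Ahn, Fessler, Blatt, and Hero uses a cyclic order, and later results bound the gaps between visits or their expectations. This paper requires only that every subset be visited infinitely often. We prove that all limit points remain stationary if certain "mixed objectives" have no continuum of stationary points. A quadratic example shows that this condition cannot be dropped. For smooth problems on a box, an arbitrarily small separable change of the surrogates enforces it. For transmission tomography no change is needed: a transcendence theorem of Ax shows that the condition holds for all data. The same argument shows that the nonconcave penalized likelihood, with the usual strictly convex potentials, has finitely many stationary points. Consequently, the transmission incremental optimization transfer (TRIOT) algorithm converges to a single stationary point in every such order, at a power rate in the number of sweeps through the data.

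**Index Terms**

Incremental optimization transfer, majorization-minimization, unbounded delays, penalized-likelihood estimation, transmission tomography, Ax–Schanuel theorem

## I. Introduction

Ordered subsets algorithms [2] speed up image reconstruction by using part of the data in each update, but they usually end in a limit cycle. Incremental EM algorithms [3], [4] avoid this by storing information about every subset. Ahn *et al.* [1] extended that idea to general minorizing surrogates under the name incremental optimization transfer. The methods known as MISO [5] and Finito [6] have the same structure.

The main theorem of [1] states that, in cyclic order, every limit point is stationary. Convergence of the whole sequence follows if the stationary points are isolated. That hypothesis was left unverified for the motivating problem, transmission tomography with background counts, whose objective need not be concave.

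There are reasons to depart from a cyclic order. One may repeat a subset while its data are in memory, choose subsets adaptively, or postpone expensive ones. The weakest reasonable requirement is that no subset be abandoned forever. Three groups of results go part of the way toward it.

The first group bounds the gaps between visits. Latafat *et al.* [7], [8] treat such essentially cyclic orders for nonconvex Finito/MISO, and obtain convergence of the whole sequence under the Kurdyka–Łojasiewicz (KL) property.

The second group uses random orders. Independent sampling is treated in [5], [7], [8]. Powell and Lyu [9] allow dependent sampling with uniformly bounded conditional expected return times.

The third group allows unbounded deterministic delays at some other cost. Mishchenko *et al.* [10] even allow outdated iterates. However, they need convex components and scalar curvatures, and also a unique minimizer when delays are unbounded. The nonconvex analysis of asynchronous coordinate descent in [11] adapts the stepsize to the delays.

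This paper treats nonconcave objectives and general surrogates, with no bound, growth condition, or probabilistic model for the gaps. The surrogates do not depend on the gaps. Theorem 1 contains the theorem of [1] and extends it to arbitrary orders under one geometric condition. Theorem 2 shows that the condition is generic. Theorem 3 verifies it for transmission tomography and also proves the isolatedness hypothesis of [1]. Theorem 4 gives a rate. To our knowledge these results are new.

Several ideas come from elsewhere. Induction on the number of distinct indices is familiar from unrestricted products of contractions [12]. Zilber [14] used Ax's theorem [13] to show that generic solutions of exponential-algebraic systems are isolated. Theorem 2 is an elementary counterpart of the principle that nonisolated critical points have infinite codimension [15]. Measuring time in sweeps follows the epoch analysis used, for example, in [10].

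Section II presents the general results and Section III applies them to tomography. Section IV gives two counterexamples, and Section V concludes. The formal statements and proofs are in the appendices.

## II. Incremental Optimization Transfer in Arbitrary Order

### A. Algorithms

Let $\mathcal X\subset\mathbb R^p$ be nonempty, closed, and convex. The problem is to maximize
$$\Phi(x)=\sum_{m=1}^M\Phi_m(x),\qquad x\in\mathcal X .$$
A point $x\in\mathcal X$ is *stationary* for a function $\Psi$ if $\nabla\Psi(x)'(u-x)\le0$ for all $u\in\mathcal X$. Let $\Gamma$ be the set of stationary points of $\Phi$.

Each $\Phi_m$ has a surrogate $\phi_m$ with
$$\phi_m(x;x)=\Phi_m(x),\qquad \phi_m(x;\bar x)\le\Phi_m(x),\qquad x,\bar x\in\mathcal X. \tag{1}$$
The augmented objective of [1] is
$$F(x;\bar x_1,\dots,\bar x_M)=\sum_{m=1}^M\phi_m(x;\bar x_m).$$

A *schedule* is a sequence $m_0,m_1,\dots$ in $\{1,\dots,M\}$. Starting from any $\bar x_1^0,\dots,\bar x_M^0\in\mathcal X$, step $k$ computes
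$$x^k=\arg\max_{x\in\mathcal X}F(x;\bar x^k_1,\dots,\bar x^k_M),\qquad
\bar x_m^{k+1}=\begin{cases}x^k,&m=m_k,\\ \bar x_m^k,&m\ne m_k.\end{cases} \tag{2}$$
Write $z^k=(x^k;\bar x_1^k,\dots,\bar x_M^k)$ and $v_k=F(z^k)$.

A schedule is *admissible* if every index occurs infinitely often. All results below concern individual runs, so the schedule may be random, adaptive, or adversarial.

### B. Mixed Objectives

A *stretch* $[\sigma,\tau]$ consists of steps $\sigma,\dots,\tau-1$. Its *index set* is $\{m_\sigma,\dots,m_{\tau-1}\}$, and its *diameter* is
$$d(\sigma,\tau)=\operatorname{diam}\{x^\sigma,\dots,x^\tau\}.$$
During a stretch with index set $I$, the surrogates outside $I$ are frozen. The algorithm is then working on the *mixed objective*
$$\Psi_I(x)=\sum_{m\in I}\Phi_m(x)+\sum_{m\notin I}\phi_m(x;\bar x_m). \tag{3}$$
We call $\Psi_I$ *proper* if $I$ is a nonempty proper subset of $\{1,\dots,M\}$. Such a set $I$ is *persistent* for a schedule if it is the index set of arbitrarily long stretches.

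### C. Convergence Properties

By a *continuum* we mean a compact connected set with more than one point.

Theorem 1 in Appendix A adds one condition to the hypotheses of [1]: for persistent $I$, the stationary set of (3) contains no continuum. It concludes that every limit point is stationary, and that the sequence converges if $\Gamma$ also contains no continuum. A cyclic schedule has no persistent set, so the theorem of [1] is a special case.

The added condition holds for all schedules if each $\Phi_m$ is concave and each $\phi_m(\cdot\,;\bar x)$ is strictly concave. For nonconcave problems one could enforce it by giving each surrogate enough curvature to dominate all the other subobjectives. That can inflate the curvatures by a factor of order $M$. Theorem 2 shows that an arbitrarily small change suffices. This change preserves separability and leaves $\Phi$ unaltered.

## III. Application to Transmission Tomography

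### A. Problem

As in [1], let $\mathcal X=[0,U]^p$ and $\Phi=L-\beta R$, where
$$L(x)=\sum_{i=1}^N h_i([Ax]_i),\qquad h_i(l)=y_i\log(b_ie^{-l}+r_i)-(b_ie^{-l}+r_i),$$
$$R(x)=\frac12\sum_{j=1}^p\sum_{k\in\mathcal N_j}w_{jk}\,\psi(x_j-x_k).$$
The counts $y_i$, blank scan values $b_i$, backgrounds $r_i$, entries $a_{ij}$ of $A$, weights $w_{jk}$, and parameter $\beta$ are arbitrary nonnegative reals, with $b_i+r_i>0$.

Throughout, $\psi$ is convex and its derivative is Lipschitz and semialgebraic. This covers the quadratic, hyperbola, and Huber potentials. It also covers the potential used in [1],
$$\psi(t)=\delta^2\bigl[\,|t/\delta|-\log(1+|t/\delta|)\bigr],\qquad \dot\psi(t)=\frac{t}{1+|t/\delta|}.$$

We call the problem *strictly penalized* if:

- $\beta>0$ and $\psi$ is strictly convex;
- the neighbor pairs with $w_{jk}>0$ form a connected graph on the pixels;
- $b_ia_{ij}>0$ for at least one pair $(i,j)$.

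The reconstruction problem studied in [1] is of this kind. Its objective can still be nonconcave.

### B. Transmission Incremental Optimization Transfer (TRIOT)

Given a partition $S_1,\dots,S_M$ of the rays, put
$$\Phi_m(x)=\sum_{i\in S_m}h_i([Ax]_i)-\frac{\beta}{M}R(x).$$
TRIOT is algorithm (2) with
$$\phi_m(x;\bar x)=\Phi_m(\bar x)+\nabla\Phi_m(\bar x)'(x-\bar x)-\frac12\sum_{j=1}^p c_{mj}(\bar x)(x_j-\bar x_j)^2. \tag{4}$$
We assume only that the curvatures $c_{mj}$ are continuous, are at least some $\epsilon>0$, and make (1) hold. The optimum and maximum curvatures of [1], [18] have these properties.

### C. Convergence of TRIOT

Theorem 3 in Appendix B shows that every proper mixed objective of TRIOT has finitely many stationary points. Hence all limit points are stationary under every admissible schedule. For strictly penalized problems, $\Gamma$ is finite as well, and the whole sequence converges. There is no exceptional set of data.

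The reason is that the likelihood gradient is rational in the exponentials $e^{-[Ax]_i}$, whereas the other gradients are piecewise algebraic in $x$. A curve of stationary points would give more algebraic relations between these quantities than Ax's theorem permits.

For strictly penalized problems, Theorem 4 in Appendix C gives
$$d(\sigma,\tau)\le C(v_\tau-v_\sigma)^\gamma$$
for every stretch, with $C,\gamma>0$ independent of the schedule and the starting point. A power rate follows.

## IV. Counterexamples

### A. One-Parameter Example

The condition on mixed objectives cannot be dropped, even when the data are quadratic and $\Gamma$ is finite. In particular, the KL property cannot replace it. The example is in the spirit of Powell's cycling example for coordinate search [16].

Let $M=3$, $\mathcal X=[-2,2]$, and
$$\Phi_m(x)=x^2/3,\qquad \phi_m(x;\bar x)=x^2/3-(x-\bar x)^2/2.$$
These surrogates have the form (4) with curvature $1/3$, and $\Gamma=\{-2,0,2\}$. By [1], the cyclic algorithm converges. The update is $x=\bar x_1+\bar x_2+\bar x_3$ whenever this sum lies in $\mathcal X$.

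Put $K_n=2^{n+4}$ and consider the equations
$$t_0=1,\qquad t_{n+1}=1+\sum_{j\ge n}\frac{t_j+t_{j+3}}{K_j},\quad n\ge0.$$
Since $\sum_{j\ge0}1/K_j=1/8$, the right sides map the set of sequences in $[1,3/2]$ into itself. This map is a contraction with factor $1/4$ in the supremum norm, so a solution exists. It satisfies $t_n\to1$ and $K_n(t_{n+1}-t_{n+2})=t_n+t_{n+3}$. Thus $\xi_n=(-1)^nt_n$ obeys
$$\xi_{n+3}=\xi_n+K_n(\xi_{n+1}+\xi_{n+2}).$$

Start from $(\bar x_1,\bar x_2,\bar x_3)=(\xi_0,\xi_1,\xi_2)$. In stage $n=0,1,\dots$, use the index $(n\bmod3)+1$ exactly $K_n$ times. The corresponding expansion point moves from $\xi_n$ to $\xi_{n+3}$ in $K_n$ equal steps, staying in $[-3/2,3/2]$.

This schedule is admissible, yet every point of $[-1,1]$ is a limit point of $\{x^k\}$. The added condition fails because $\Psi_{\{1\}}$ is constant when $\bar x_2=-\bar x_3$.

### B. Nonisolated Stationary Points

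Ahn *et al.* ask whether optimization transfer converges when stationary points are not isolated. Nonconvergent descent trajectories are known for smooth nonanalytic functions [17]. Under the hypotheses of [1], convergence can fail even with concave polynomial data and $M=1$.

Let $x=(u,w)\in\mathcal X=\mathbb R\times\mathbb R^2$, and let $J$ be rotation by a right angle. Write $s=u-\bar u$ and $q=w-\bar w$, and take
$$\Phi(x)=-u^4,\qquad \phi(x;\bar x)=-u^4-s^2-\|\bar u q-sJ\bar w\|^2-\|q\|^4.$$
The surrogate satisfies (1), is tangent to $\Phi$ at $\bar x$, is strictly concave in $x$, and attains its maximum.

Start from $\bar u=1$ and $\|\bar w\|=1$. For $0<\bar u\le1$, put $\kappa=2\|q\|^2/\bar u^2$. The first-order conditions are
$$q=\lambda J\bar w,\qquad \lambda=\frac{s}{\bar u(1+\kappa)},\qquad 2u^3=-s\Bigl(1+\frac{\kappa\|\bar w\|^2}{1+\kappa}\Bigr).$$
The last equation forces $0<u<\bar u$ and $|s|\le2\bar u^3$. Hence $\lambda<0$, $|\lambda|\le2\bar u^2$, and $\lambda^2\le2|s|$.

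Summing over the steps gives $\sum|s|\le1$ and $\sum\lambda^2\le2$. Since $\|w\|^2=(1+\lambda^2)\|\bar w\|^2$, the norm of $w$ increases to a finite limit. Therefore $\kappa\le8\bar u^2\|\bar w\|^2$ is bounded, and the last first-order condition gives $u\to0$.

It follows that $\sum|s|/\bar u=\infty$, and so $\sum|\lambda|=\infty$. Each step turns $w$ through the angle $\arctan\lambda$, which is negative and tends to zero. The iterates are thus bounded and accumulate on an entire circle.

## V. Conclusion

The cyclic order in the convergence theorem of [1] can be replaced by any order that visits each subset infinitely often, provided the mixed objectives have no continuum of stationary points. This condition is generic and always holds for TRIOT. For strictly penalized transmission problems, TRIOT converges to a single stationary point in every such order.

For $\beta=0$ or the Huber potential, we have proved only that the limit points are stationary. The exponents in Theorem 4 are not explicit. The precomputed curvatures of [1] need not satisfy (1) and are not covered.

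## Appendix A: Global Convergence Proof

### A. Arbitrary Schedules

*Assumption 1:* Each $\Phi_m$ is continuously differentiable. Each $\phi_m$ is continuous on $\mathcal X^2$ and differentiable in its first argument, with gradient $\nabla^{10}\phi_m$.

*Assumption 2:* The sequence $\{z^k\}$ is bounded.

*Condition 1:* The relations (1) hold.

*Condition 2:* $\nabla^{10}\phi_m(x;x)=\nabla\Phi_m(x)$ for all $m$ and all $x\in\mathcal X$.

*Condition 3:* For all expansion points, $F(\cdot\,;\bar x_1,\dots,\bar x_M)$ has a unique maximizer over $\mathcal X$.

These are the hypotheses of [1], except that we do not need differentiability in $\bar x$. They are assumed throughout this subsection. The new hypothesis is the following.

*Condition 4:* For every persistent $I$ and all $\bar x_m\in\mathcal X$, $m\notin I$, the stationary set of $\Psi_I$ contains no continuum.

*Lemma 1:* The values $v_k$ are nondecreasing and have a finite limit $v_\infty$. If $(x;\bar x_1,\dots,\bar x_M)$ is a limit point of $\{z^k\}$, then $x$ maximizes $F(\cdot\,;\bar x_1,\dots,\bar x_M)$, with value $v_\infty$. Moreover, $\|x^{k+1}-x^k\|\to0$.

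*Proof:* By (1) and (2),
$$v_k\le F(x^k;\bar x_1^{k+1},\dots,\bar x_M^{k+1})\le v_{k+1}. \tag{5}$$
Boundedness and continuity give the finite limit. The second claim follows by passing to the limit in $v_k\ge F(u;\bar x^k_1,\dots,\bar x^k_M)$ for each $u\in\mathcal X$.

For the last claim, take any subsequence along which $x^k\to x^-$ and $z^{k+1}\to(x^+;\bar x_1,\dots,\bar x_M)$. By (5), both $x^-$ and $x^+$ attain the maximum $v_\infty$ of $F(\cdot\,;\bar x_1,\dots,\bar x_M)$. Condition 3 gives $x^-=x^+$. ∎

*Lemma 2:* Let $[\sigma,\tau]$ have index set $I\ne\emptyset$. Suppose that $\|x^{k+1}-x^k\|\le\eta/2$ for each of its steps, and that each substretch with fewer than $|I|$ distinct indices has diameter at most $\eta/2$. Then there are *checkpoints* $\sigma<\tau_1<\dots<\tau_q\le\tau$, with $q\ge1$, such that:

(i) $\|x^{\tau_{i+1}}-x^{\tau_i}\|\le\eta$, and every $x^k$ with $\sigma\le k\le\tau$ is within $\eta$ of some $x^{\tau_i}$;

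(ii) $\|\bar x_m^{\tau_i}-x^{\tau_i}\|\le\eta$ for $m\in I$, and $\bar x_m^{\tau_i}=\bar x_m^\sigma$ for $m\notin I$.

*Proof:* Put $\tau_0=\sigma$. As long as possible, let $\tau_i\le\tau$ be the first time at which $[\tau_{i-1},\tau_i]$ has index set $I$.

The stretches $[\tau_{i-1},\tau_i-1]$ and the remainder $[\tau_q,\tau]$ have fewer than $|I|$ indices. Hence each $[\tau_{i-1},\tau_i]$, and the remainder, has diameter at most $\eta$. This gives (i).

For $m\in I$, the point $\bar x_m^{\tau_i}$ equals some $x^k$ with $\tau_{i-1}\le k<\tau_i$. The other expansion points are not updated. This gives (ii). ∎

*Lemma 3:* Suppose that Condition 4 holds. If $\sigma_n\to\infty$ and each stretch $[\sigma_n,\tau_n]$ omits at least one index, then $d(\sigma_n,\tau_n)\to0$.

*Proof:* We prove this for stretches with at most $\nu$ indices, by induction on $\nu\le M-1$. The case $\nu=0$ is trivial.

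Suppose that the claim holds for $\nu-1$ and fails for $\nu$. After passing to a subsequence, the stretches have a common index set $I$ with $|I|=\nu$, and diameters at least some $d_0>0$. By Lemma 1 their lengths tend to infinity, so $I$ is persistent.

Apply the induction hypothesis to the substretch of largest diameter with fewer than $\nu$ indices in each $[\sigma_n,\tau_n]$. Together with Lemma 1, this shows that Lemma 2 applies with numbers $\eta_n\to0$. Let $Z_n$ be the set of iterates at the checkpoints.

Along a further subsequence, $\bar x_m^{\sigma_n}\to\bar x_m$ for $m\notin I$, and $Z_n$ converges in the Hausdorff metric to a compact set $Z$. By Lemma 2(i), $\operatorname{diam}Z\ge d_0$.

The set $Z$ is connected. Otherwise it would split into two nonempty compact sets at positive distance. For large $n$, the chain $Z_n$, whose steps are at most $\eta_n$, could not stay close to $Z$ and approach both parts.

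Each $x\in Z$ is a limit of points of $Z_n$. By Lemma 2(ii) and Lemma 1, $x$ maximizes
$$\sum_{m\in I}\phi_m(\cdot\,;x)+\sum_{m\notin I}\phi_m(\cdot\,;\bar x_m)$$
over $\mathcal X$. By Condition 2, the gradient of this function at $x$ is $\nabla\Psi_I(x)$. Thus $Z$ is a continuum of stationary points of a single mixed objective, contrary to Condition 4. ∎

**Theorem 1:** Suppose that the schedule is admissible and that Assumptions 1 and 2 and Conditions 1–4 hold. Then every limit point of $\{z^k\}$ has the form $(x;x,\dots,x)$ with $x\in\Gamma$. If $\Gamma$ contains no continuum, then $\{x^k\}$ and all the sequences $\{\bar x_m^k\}$ converge to the same point of $\Gamma$.

*Proof:* Fix $m$. For large $k$, let $j=j(k)<k$ be the last step with $m_j=m$. Admissibility gives $j(k)\to\infty$. We have $\bar x_m^k=x^j$, and the stretch $[j+1,k]$ omits $m$. By Lemmas 1 and 3,
$$\|x^k-\bar x_m^k\|\le\|x^{j+1}-x^j\|+d(j+1,k)\to0 .$$
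So every limit point has the form $(x;x,\dots,x)$. By Lemma 1, $x$ maximizes $F(\cdot\,;x,\dots,x)$, and Condition 2 gives $x\in\Gamma$.

The limit points of a bounded sequence whose steps tend to zero form a compact connected set. This proves the last claim. ∎

### B. Generic Surrogates

Let $\mathcal X=[0,U]^p$ and $n=pM+1$. For real polynomials $\pi_1,\dots,\pi_p$ of degree less than $n$, define
$$H(x)=\sum_{j=1}^p\int_0^{x_j}\pi_j(t)\,dt,$$
$$\tilde\phi_m(x;\bar x)=\phi_m(x;\bar x)-\bigl[H(x)-H(\bar x)-\nabla H(\bar x)'(x-\bar x)\bigr].$$
Let $\mathcal C\subset\mathbb R^{pn}$ be the set of coefficient vectors for which $\dot\pi_j>0$ on $[0,U]$ for all $j$. It is a nonempty open cone, so it has positive measure in every neighborhood of zero.

**Theorem 2:** Let $\mathcal X=[0,U]^p$, and suppose that Assumption 1 and Conditions 1 and 2 hold. Suppose also that $F$ is concave in $x$, and that $\nabla\Phi_m$ and $\nabla^{10}\phi_m$ are Lipschitz on $\mathcal X$ and $\mathcal X^2$, respectively. Then, for almost every coefficient vector in $\mathcal C$, the algorithm with surrogates $\tilde\phi_m$ satisfies the conclusions of Theorem 1 for all admissible schedules and all starting points.

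*Proof:* Since $H$ is strictly convex and $\mathcal X$ is compact, only Condition 4 needs proof. Call a coefficient vector *bad* if some proper mixed objective formed with the $\tilde\phi_m$ has a continuum $Z$ of stationary points. The gradient of that mixed objective is
$$\nabla\Psi_I(x)-(M-|I|)\nabla H(x)+g$$
for some $g\in\mathbb R^p$, where $\Psi_I$ is formed with the $\phi_m$. The vector $g$ and the frozen expansion points comprise at most $pM$ real parameters.

Some coordinate $j_0$ is nonconstant on $Z$, so its values fill an interval. Choose $u^1,\dots,u^n\in Z$ whose $j_0$th coordinates are distinct rationals in $(0,U)$. Let
$$T_j=\{u^1_j,\dots,u^n_j\}\cap(0,U),\qquad n_j=|T_j|,$$
so that $n_{j_0}=n$. For each $t\in T_j$, let $i$ be the first index with $u^i_j=t$. Stationarity gives
$$(M-|I|)\,\pi_j(t)=\partial_j\Psi_I(u^i)+g_j. \tag{6}$$

Now fix $I$, $j_0$, the $n$ rationals, and the pattern recording which of the $u^i_j$ equal $0$, equal $U$, or coincide for the same $j$. There are countably many such choices. For each choice, take as parameters:

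- $g$ and the frozen expansion points;
- for each $j\ne j_0$, the $n_j$ elements of $T_j$ and the $n-n_j$ highest coefficients of $\pi_j$.

There are at most $pM+(p-1)n=pn-1$ parameters. Lagrange interpolation in (6) recovers all $pn$ coefficients from them. This map is locally Lipschitz, because the nodes in each $T_j$ are distinct. Its image therefore has measure zero in $\mathbb R^{pn}$. The bad vectors lie in a countable union of such images. ∎

## Appendix B: Finiteness of the Stationary Sets

We use the following case of Ax's theorem [13, Theorem 3].

*Ax's theorem:* Let $w_1,\dots,w_d$, with $d\ge1$, be real analytic functions on $(-1,1)$ that vanish at $0$ and are linearly independent over $\mathbb Q$. Then the field $\mathbb R(w_1,\dots,w_d,e^{w_1},\dots,e^{w_d})$ has transcendence degree at least $d+1$ over $\mathbb R$.

We also use three standard facts about globally subanalytic sets and functions [19], which we call *definable*.

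(D1) Semialgebraic sets are definable. So is the restriction to a compact box of a function analytic near that box. Anything specified from definable objects by a first-order formula is definable.

(D2) An infinite definable set contains a nonconstant analytic arc.

(D3) A definable function $\Delta(\eta)$ that tends to $0$ as $\eta\downarrow0$ is $O(\eta^\theta)$ for some $\theta>0$.

All fields below are subfields of the field of quotients of real analytic functions on $(-1,1)$. We write $\mathbf 1=(1,\dots,1)'$.

*Lemma 4:* Let $W\subset\mathbb R^s\times\mathbb R$ be semialgebraic, with at most one point above each point of $\mathbb R^s$. If $g(t)$ and $f(t)$ are analytic and $(g(t),f(t))\in W$ for all $t\in(-1,1)$, then $f$ is algebraic over $\mathbb R(g_1,\dots,g_s)$.

*Proof:* Describe $W$ by sign conditions on finitely many polynomials. For each $t$, one of them, say $Q$, satisfies $Q(g(t),f(t))=0$ while $Q(g(t),\cdot)\not\equiv0$. Otherwise all signs would be constant near $f(t)$ in the fiber above $g(t)$, and that fiber would contain an interval.

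One $Q$ serves for uncountably many $t$. By analyticity, $Q(g,f)\equiv0$. Also, $Q(g,\cdot)$ is a nonzero polynomial over $\mathbb R(g_1,\dots,g_s)$. ∎

*Lemma 5:* Let $\ell:\mathbb R^p\to\mathbb R$ satisfy
$$\nabla\ell(x)=G\bigl(e^{\lambda_1(x)},\dots,e^{\lambda_N(x)}\bigr),$$
where the $\lambda_i$ are real linear forms and the entries of $G$ are real rational functions whose denominators do not vanish on $(0,\infty)^N$. Let $P:\mathbb R^p\to\mathbb R$ be continuously differentiable with semialgebraic gradient. Assume one of the following:

(a) $P$ is strictly convex.

(b) $P$ is strictly convex on every line not parallel to $\mathbf 1$. On every line parallel to $\mathbf 1$, $P$ is constant and $\ell$ is not.

Then $\ell-P$ has finitely many stationary points over $[0,U]^p$.

*Proof:* The stationary set is definable. If it is infinite, then by (D2) it contains a nonconstant analytic arc $x(t)$, $|t|<1$, in the relative interior of one face of the box. Let $J$ be the set of free coordinates of that face. Then
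$$\partial_jP(x(t))=G_j\bigl(e^{\lambda_1(x(t))},\dots,e^{\lambda_N(x(t))}\bigr),\qquad j\in J. \tag{7}$$

*Step 1: transcendence degrees.* Put $u_i(t)=\lambda_i(x(t)-x(0))$. The additive group generated by the $u_i$ is finitely generated and torsion-free. It therefore has a $\mathbb Z$-basis $w_1,\dots,w_d$, possibly empty. These functions vanish at $0$ and are linearly independent over $\mathbb Q$. We can write
$$u_i=\sum_l n_{il}w_l,\qquad w_l(t)=\mu_l(x(t)-x(0)),$$
with integers $n_{il}$ and linear forms $\mu_l$.

Let
$$K=\mathbb R(e^{w_1},\dots,e^{w_d}),\qquad E=K\bigl(x_1(t),\dots,x_p(t)\bigr).$$
The right sides of (7) belong to $K$, and the $w_l$ belong to $E$. We have
$$\operatorname{trdeg}_{\mathbb R}K\le d,\qquad \operatorname{trdeg}_{\mathbb R}E\ge d+1. \tag{8}$$
For $d\ge1$, the second inequality follows from Ax's theorem. For $d=0$, it holds because a nonconstant analytic function is transcendental over $\mathbb R$.

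*Step 2: strictly convex faces.* Suppose that (a) holds, or that (b) holds and $|J|<p$. Then $P$ is strictly convex on the affine hull of the face. On that hull, the semialgebraic map $x\mapsto(\partial_jP(x))_{j\in J}$ is injective. By (7) and Lemma 4, every $x_j(t)$ is algebraic over $K$. This contradicts (8).

*Step 3: the remaining case.* Suppose that (b) holds and $|J|=p$. Now $\nabla P(x)$ determines $x$ up to a multiple of $\mathbf 1$. By (7) and Lemma 4, every difference $x_j(t)-x_1(t)$ is algebraic over $K$. Thus $\operatorname{trdeg}_KE\le1$. By (8), the functions $e^{w_1},\dots,e^{w_d}$ are algebraically independent over $\mathbb R$, and $x_1(t)$ is transcendental over $K$.

The linear form $\nu_i=\lambda_i-\sum_ln_{il}\mu_l$ is constant along the arc, and
$$\nu_i(x(t))=\nu_i(\mathbf 1)\,x_1(t)+\nu_i\bigl(x(t)-x_1(t)\mathbf 1\bigr).$$
The last term is algebraic over $K$, while $x_1(t)$ is not. Hence $\nu_i(\mathbf 1)=0$, that is,
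$$\lambda_i(\mathbf 1)=\sum_ln_{il}\,\mu_l(\mathbf 1). \tag{9}$$

Consider the rational function
$$T(\xi)=\mathbf 1'G\Bigl(\bigl(e^{\lambda_i(x(0))}\textstyle\prod_l\xi_l^{\,n_{il}}\bigr)_{i=1}^N\Bigr),$$
which is defined for all $\xi\in(0,\infty)^d$. Since $\mathbf 1'\nabla P\equiv0$, equation (7) gives $T(e^{w_1},\dots,e^{w_d})\equiv0$. Algebraic independence forces $T\equiv0$.

Substituting $\xi_l=e^{s\mu_l(\mathbf 1)}$ and using (9), we obtain
$$\mathbf 1'\nabla\ell(x(0)+s\mathbf 1)=0\qquad\text{for all }s\in\mathbb R.$$
So $\ell$ is constant on a line parallel to $\mathbf 1$, contrary to (b). ∎

**Theorem 3:** Consider any transmission problem and surrogates as in Section III.

(i) Every proper mixed objective has finitely many stationary points. For every admissible schedule and starting point, all limit points of the TRIOT iterates lie in $\Gamma$.

(ii) If the problem is strictly penalized, then $\Gamma$ is finite. For every admissible schedule and starting point, TRIOT converges to a point of $\Gamma$.

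*Proof:* We have
$$\dot h_i(l)=\Bigl(1-\frac{y_i}{b_ie^{-l}+r_i}\Bigr)b_ie^{-l}.$$
Thus every partial sum of $L$ is a function $\ell$ as in Lemma 5, with $\lambda_i(x)=-[Ax]_i$.

By (4), a proper mixed objective equals, up to a constant,
$$\sum_{m\in I}\sum_{i\in S_m}h_i([Ax]_i)-\Bigl[\frac{|I|\beta}{M}R(x)+\frac12\sum_jc_jx_j^2-g'x\Bigr], \tag{10}$$
where $c_j\ge\epsilon$ and $g\in\mathbb R^p$. The bracket is strictly convex with semialgebraic gradient, so Lemma 5(a) applies. This gives Condition 4. Assumptions 1 and 2 and Conditions 1–3 follow from Section III and the compactness of the box. Theorem 1 now gives (i).

For (ii), take $\ell=L$ and $P=\beta R$. The function $P$ is constant along $\mathbf 1$. In any other direction, connectedness of the graph gives a neighbor difference with positive weight that varies. So $P$ is strictly convex in that direction.

Every $h_i$ is bounded above. For a ray with $b_ia_{ij}>0$, we have $h_i([A(x+s\mathbf 1)]_i)\to-\infty$ as $s\to-\infty$. Hence $L$ is nonconstant on every line parallel to $\mathbf 1$. Lemma 5(b) shows that $\Gamma$ is finite, and Theorem 1 gives convergence. ∎

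The proof of (i) uses the likelihood only through the form of its gradient. It therefore also covers polyenergetic means $\sum_e b_{ie}\exp(-\lambda_{ie}(x))+r_i$, with $b_{ie}>0$ and linear forms $\lambda_{ie}$, for surrogates as in Section III-B.

## Appendix C: Convergence Rate Analysis

Here the problem is strictly penalized. The letter $C$ denotes constants that depend only on the problem and the surrogates.

For a differentiable $\Psi$, define the residual
$$\rho_\Psi(x)=\|x-\mathcal P_{\mathcal X}(x+\nabla\Psi(x))\|,$$
where $\mathcal P_{\mathcal X}$ is the projection onto the box. It vanishes exactly at the stationary points.

Let $\mathcal F$ consist of $\Phi$ and all functions (10) with $c\in[\epsilon,B]^p$ and $g\in[-B,B]^p$. Choose $B$ so large that every mixed objective with $I\neq\emptyset$ belongs to $\mathcal F$, up to a constant. By Lemma 5, each member of $\mathcal F$ has finitely many stationary points.

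*Lemma 6:* There are $C$ and $\theta\in(0,1]$ with the following property. If $\Psi\in\mathcal F$ and $u^1,\dots,u^q\in\mathcal X$ satisfy $\rho_\Psi(u^i)\le\eta$ and $\|u^{i+1}-u^i\|\le\eta$, then $\operatorname{diam}\{u^1,\dots,u^q\}\le C\eta^\theta$.

*Proof:* Call an interval in $[0,U]$ *$\eta$-covered* if, for one $\Psi\in\mathcal F$ and one coordinate $j$, each of its points is within $\eta$ of $u_j$ for some $u\in\mathcal X$ with $\rho_\Psi(u)\le\eta$. Let $\Delta(\eta)$ be the supremum of the lengths of such intervals. The diameter in the lemma is at most $\sqrt p\,\Delta(\eta)$. The function $\Delta$ is nondecreasing, bounded, and definable by (D1).

Suppose that $\Delta(\eta)$ does not tend to zero as $\eta\downarrow0$. Take $\eta_n$-covered intervals with $\eta_n\to0$ and lengths bounded below. Along a subsequence, $I$ and $j$ are fixed, and the endpoints and the parameters $(c,g)$ converge.

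By compactness and continuity of the residual, every interior point of the limiting interval is the $j$th coordinate of a stationary point of the limiting member of $\mathcal F$. This contradicts finiteness. Hence $\Delta(\eta)\to0$, and (D3) completes the proof. ∎

For an admissible schedule, put $k_0=0$, and let $k_n$ be the first time at which $[k_{n-1},k_n]$ contains all $M$ indices. This stretch is the $n$th *sweep*.

**Theorem 4:** For TRIOT on a strictly penalized problem, there are $C,\gamma,\gamma'>0$, independent of the schedule and the starting point, such that every stretch satisfies
$$d(\sigma,\tau)\le C\,(v_\tau-v_\sigma)^\gamma. \tag{11}$$
For every admissible schedule, the limit $x^\infty$ satisfies
$$\sup_{k\ge k_n}\|x^k-x^\infty\|=O(n^{-\gamma'}),$$
where the implied constant may depend on the run.

*Proof:* The function $F$ is bounded on $\mathcal X^{M+1}$, so all gains $v_\tau-v_\sigma$ are at most $C$. It is also $M\epsilon$-strongly concave in $x$, which sharpens (5) to
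$$v_{k+1}-v_k\ge\frac{M\epsilon}{2}\|x^{k+1}-x^k\|^2. \tag{12}$$

Since $\nabla\Phi_m$ is Lipschitz and the curvatures are bounded,
$$\|\nabla\Phi_m(x)-\nabla^{10}\phi_m(x;\bar x)\|\le C\|x-\bar x\|.$$
The point $x^k$ has zero residual for $F(\cdot\,;\bar x_1^k,\dots,\bar x_M^k)$, and projection is nonexpansive. So the mixed objective formed at time $k$ satisfies
$$\rho_{\Psi_I}(x^k)\le C\max_{m\in I}\|x^k-\bar x_m^k\|. \tag{13}$$

We show by induction on $\nu\le M$ that (11) holds with exponent $\gamma_\nu=\theta^\nu/2$ for stretches with at most $\nu$ indices. The case $\nu=0$ is trivial. Since gains are bounded, an exponent can always be decreased by enlarging $C$.

Consider a stretch with exactly $\nu$ indices. By (12) and the induction hypothesis, Lemma 2 applies with $\eta=C(v_\tau-v_\sigma)^{\gamma_{\nu-1}}$. By Lemma 2(ii) and (13), all checkpoints have residual at most $C\eta$ for the same member of $\mathcal F$. Lemma 6 and Lemma 2(i) give
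$$d(\sigma,\tau)\le C\eta^\theta+2\eta\le C(v_\tau-v_\sigma)^{\gamma_\nu}.$$
This proves (11) with $\gamma=\gamma_M$.

For the rate, note that $\sup\{\operatorname{dist}(x,\Gamma):x\in\mathcal X,\ \rho_\Phi(x)\le\eta\}$ is definable and tends to zero with $\eta$. By (D3), there is $\theta'\in(0,1]$ such that
$$\operatorname{dist}(x,\Gamma)\le C\rho_\Phi(x)^{\theta'},\qquad x\in\mathcal X. \tag{14}$$

Some sweep $i\in(n/2,n]$ has gain at most $C/n$. By (11), its diameter is $O(n^{-\gamma})$. Hence $\|x^{k_i}-\bar x_m^{k_i}\|=O(n^{-\gamma})$ for every $m$.

Because $\Gamma$ is finite, $x^\infty$ is the point of $\Gamma$ nearest to $x^{k_i}$ when $n$ is large. Equations (13) and (14) then give $\|x^{k_i}-x^\infty\|=O(n^{-\gamma\theta'})$. Since $v_\infty=\Phi(x^\infty)$ and $v_{k_n}\ge v_{k_i}$,
$$v_\infty-v_{k_n}\le\bigl[\Phi(x^\infty)-\Phi(x^{k_i})\bigr]+\sum_m\bigl[\Phi_m(x^{k_i})-\phi_m(x^{k_i};\bar x_m^{k_i})\bigr]=O(n^{-\gamma\theta'}).$$
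Here we used that $\Phi$ is Lipschitz and that each term of the sum is at most $C\|x^{k_i}-\bar x_m^{k_i}\|^2$.

Finally, apply (11) to $[k_n,\tau]$ and let $\tau\to\infty$. This gives the rate with $\gamma'=\gamma^2\theta'$. ∎
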